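# A SHORT PROOF THAT d-SEPARATION HAS NO FINITE HORN AXIOMATIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Geiger proved that no finite set of Horn axioms is weakly complete, or complete, for d-separation in directed acyclic graphs (DAGs). We give a short, self-contained proof. It rests on the fact that the nodes of a ring cannot be placed on a line with each node between its two neighbors, although this becomes possible once the ring is cut. Every counterexample in the proof is a single directed path together with isolated nodes.

The same proof applies to separation in undirected graphs, which answers a question of Geiger. A separate short argument shows that no finite set of disjunctive axioms is complete for DAGs. Weak completeness of disjunctive axioms is not decided here.

## 1. INTRODUCTION

A graph records which variables are irrelevant to one another once certain others are known. Suppose that we are given a few such facts without the graph itself. Further facts may follow from them, and it would be convenient to obtain all of these from a fixed list of rules, each with a single conclusion. The incompleteness theorem of [Geiger 1988, Theorem 7] says that for DAGs no finite list will do.

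Geiger's proof follows a plan from database theory ([Parker & Parsaye-Ghomi 1980], [Sagiv & Walecka 1982]): exhibit a long cyclic implication and show that short implications cannot reproduce it. Cyclic implications were later used for probabilistic independence in [Studený 1992] and for Gaussian independence in [Sullivant 2009]. For DAGs the labor is in the second step. Geiger determines all consequences of his premises through six cases, and then analyzes the proper subsets of the premises. This takes seven families of DAGs, several of which depend on opening paths at head-to-head nodes. We know of no later proof of the theorem.

We keep the plan, together with Geiger's use of paths without head-to-head nodes, but choose different premises. These merely require certain nodes to lie between certain others. Their consequences never have to be determined. One formula defines a set of statements from which short implications cannot escape, and one kind of graph, a directed path, refutes the statements outside that set. Cycles of betweenness triples also appear, as obstructions to axiomatizing betweenness in partial orders, in [Courcelle 2020].

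A different negative result is proved in [Li 2008], where it is also credited to a remark of Studený. Hiding a node of a DAG can leave a model that no DAG on the remaining nodes represents, so no set of clauses has exactly the DAG models as its models. That argument does not bound the size of the rules needed to derive consequences, and it does not yield the theorem considered here.

Sections 2 and 3 fix the definitions. Section 4 contains the whole proof of the incompleteness theorem. Section 5, on which that proof does not depend, treats undirected graphs and disjunctive axioms. Section 6 lists the results and the remaining questions.

## 2. DEPENDENCY GRAPHS

All graphs are finite. A *path* has distinct nodes and may traverse arcs in either direction. An interior node of a path is *head-to-head* if both of its arcs on the path point into it. A *statement* is an expression $I(X,Z,Y)$ with $X,Z,Y$ pairwise disjoint sets of nodes. We call $X$ and $Y$ its *outer arguments*, and we omit braces around singletons.

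**Definition:** A set $Z$ *blocks* a path in a DAG if some interior node of the path either

- is not head-to-head and belongs to $Z$, or
- is head-to-head, and neither it nor any of its descendants belongs to $Z$.

The DAG *obeys* $I(X,Z,Y)$ if $Z$ blocks every path from $X$ to $Y$. This is the *d-separation* criterion.

Call a path *plain* if it has no head-to-head node. Subpaths of a plain path are plain. Section 4 needs only two immediate consequences of the definition:

(1.a) A path that is not blocked by $\emptyset$ is plain.

(1.b) A plain path is blocked by $Z$ iff one of its interior nodes is in $Z$.

A *chain* is a DAG consisting of one directed path and any number of isolated nodes. All its paths are plain.

## 3. COMPLETENESS

An *axiom* is a scheme whose instances have the form

$$\tau_1\ \&\ \cdots\ \&\ \tau_k\ \Rightarrow\ \sigma_1\ \text{or}\ \cdots\ \text{or}\ \sigma_m ,$$

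where the *antecedents* $\tau_i$ and the *disjuncts* $\sigma_j$ are statements. Its *arity* is $k$, and it is a *Horn axiom* if $m=1$. The syntax of the scheme plays no role below. In particular it may carry side conditions, such as requiring an argument to be a singleton.

A set $\Sigma$ of statements *implies* a disjunction if every DAG obeying $\Sigma$ obeys one of its terms. An axiom is *sound* if, in each instance, the antecedents imply the disjunction.

A *derivation* starts from $\Sigma$ and applies finitely many instances whose antecedents have already been obtained. A Horn instance adds its conclusion. A general instance splits the derivation into one case for each disjunct. A disjunction is derived when one of its terms has been obtained in every case.

**Definition** ([Geiger 1988]): A set of axioms is *weakly complete* if, for every $\Sigma$, the single statements derivable from $\Sigma$ are exactly those that $\Sigma$ implies. It is *complete* if the same is true of disjunctions of statements.

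Thus completeness entails weak completeness. The members of a complete set are sound, and so are those of a weakly complete set of Horn axioms.

**Remark:** We allow DAGs and derivations to use nodes that $\Sigma$ does not mention. The proofs apply equally if implication and derivation are taken within each finite node set $U$ separately. Our implications hold in all DAGs, and our counterexamples can be built on any $U$ containing the named nodes.

## 4. NON AXIOMATIZABILITY OF DAGS

Two lemmas are needed. The first shows that a set $S$ of statements implies $I(a,\emptyset,b)$. The second shows that sound Horn axioms of small arity never lead out of a larger set $T$, which does not contain $I(a,\emptyset,b)$.

Fix $k\ge1$ and $n>8k$. Let $U$ be any finite set containing two nodes $a,b$ and $n$ further nodes $1,\dots,n$. We call the latter the *ring* and read them modulo $n$. To each unordered pair of distinct nodes assign a set $B(x,y)$, the nodes required to lie between them:

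$$B(a,b)=\{1,\dots,n\},\qquad B(i-1,i+1)=\{i\},\qquad B(x,y)=\emptyset\ \text{ for all other pairs.}$$

Call $x$ and $y$ *partners* if $B(x,y)\neq\emptyset$. A node has at most two partners. Define the following sets of statements over $U$:

$$S=\{\,I(a,i,b),\ \ I(i-1,i,i+1)\ :\ 1\le i\le n\,\},$$

$$T=\{\,I(X,Z,Y)\ :\ Z\text{ meets }B(x,y)\text{ for all }x\in X,\ y\in Y\,\}.$$

Then $S\subseteq T$ and $I(a,\emptyset,b)\notin T$.

**Lemma 1:** Every DAG that obeys $S$ obeys $I(a,\emptyset,b)$.

**Proof:** Otherwise some plain path $P$ joins $a$ to $b$. The statements $I(a,i,b)$ force every ring node to lie on $P$. Let $i$ be the first ring node along $P$. The subpath joining $i-1$ and $i+1$ is plain and avoids $i$, contrary to $I(i-1,i,i+1)$. □

**Lemma 2:** Let $\Sigma$ consist of at most $k$ statements of $T$, and let $\sigma$ be a statement over $U$ that is not in $T$. Then some chain on $U$ obeys $\Sigma$ and violates $\sigma$.

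**Proof:** Discard from $\Sigma$ the statements with an empty outer argument, since every DAG obeys them. *Mark* the nodes in the outer arguments of the remaining statements. In such a statement each node of one outer argument is a partner of each node of the other, so each outer argument has at most two nodes. Hence at most $4k$ nodes are marked. As $n>8k$, some two consecutive ring nodes are unmarked. Rotating the labels, we may take them to be $n$ and $1$.

Write $\sigma=I(X,Z,Y)$, and choose $x\in X$ and $y\in Y$ such that $Z$ misses $B(x,y)$. Join $x$ and $y$ by a directed path whose interior is $B(x,y)$. According to the pair, we take

$$x\to y,\qquad\quad (i-1)\to i\to(i+1),\qquad\text{or}\qquad a\to1\to2\to\cdots\to n\to b .$$

Leave all other nodes isolated. The resulting chain violates $\sigma$, because $Z$ misses the interior of the path.

Whenever two marked partners $u,v$ lie on this path, all of $B(u,v)$ lies between them. Indeed, the first path contains no partners, and the only partners on the second are its ends. On the third, the only partners for which betweenness fails are $\{n,2\}$ and $\{n-1,1\}$, and each of these pairs has an unmarked node.

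Now let $I(X',Z',Y')\in\Sigma$, $u\in X'$ and $v\in Y'$. Then $u,v$ are marked partners and $Z'$ meets $B(u,v)$. So $Z'$ blocks the path from $u$ to $v$, if there is one. The chain therefore obeys $\Sigma$. □

**Theorem 3** (Geiger's incompleteness theorem): No set of Horn axioms of bounded arity is weakly complete for d-separation in DAGs. In particular, no finite set of Horn axioms is weakly complete or complete.

**Proof:** Suppose that a weakly complete set has all arities at most $k$, and take $n>8k$. By Lemma 1 there is a derivation of $I(a,\emptyset,b)$ from $S$. Choose $U$ to contain every node in that derivation. The axioms are sound, so by Lemma 2 any step with antecedents in $T$ has its conclusion in $T$. Since $S\subseteq T$, the derivation stays in $T$. But $I(a,\emptyset,b)\notin T$. □

## 5. EXTENSIONS OF THE INCOMPLETENESS THEOREM

An undirected graph obeys $I(X,Z,Y)$ if every path from $X$ to $Y$ meets $Z$, and the definitions of Section 3 carry over. The first open problem in [Geiger 1988, Section 7] asks whether these graphs have a finite weakly complete set of Horn axioms.

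**Theorem 4:** No set of Horn axioms of bounded arity is weakly complete for separation in undirected graphs.

**Proof:** Regard every undirected path as plain. Then (1.a) and (1.b) hold, and Section 4 applies with the arrowheads erased. □

Geiger also conjectured that DAGs have no finite complete set of disjunctive axioms ([Geiger 1988, Section 5]). If completeness is understood as an exact characterization of the DAG models on a given node set, this is the result of [Li 2008]. We prove it for completeness as defined in Section 3, where a DAG may have unmentioned nodes and Li's obstruction disappears.

Fix $m\geq1$. Let $V$ consist of four nodes $a,b,c,d$ and a set $W$ of $m+1$ further nodes. Put

$$R=\{\,I(a,V\setminus\{a,b\},b),\ \ I(c,V\setminus\{c,d\},d)\,\},$$

and for $v\in V$ put

$$\sigma_v=\begin{cases}I(a,V\setminus\{a,b,v\},b)&\text{if }v\notin\{a,b\},\\ I(c,V\setminus\{c,d,v\},d)&\text{if }v\in\{a,b\}.\end{cases}$$

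The next lemma is a variant of Pearl's chordality axiom (see [Geiger 1988, (4.f)]).

**Lemma 5:** Every DAG that obeys $R$ obeys $\sigma_v$ for some $v\in V$.

**Proof:** Let $v$ be the last node of $V$ in a topological order of the DAG. Write $\sigma_v=I(x,Z,y)$, and suppose that a path $P$ from $x$ to $y$ is not blocked by $Z$. From any node of $P$ we can follow arrows along $P$ until we reach an end or a head-to-head node. So each node of $P$ belongs to, or has a descendant in, the set $Z\cup\{x,y\}=V\setminus\{v\}$. Hence $v$ is not on $P$, and $Z\cup\{v\}$ does not block $P$ either. This contradicts $R$. □

We now build DAGs that obey $R$. They simulate an undirected edge by a conditioned common child, a standard device in the study of selection variables ([Richardson & Spirtes 2002]). Let $U\supseteq V$ be finite. For $s\in W$, the DAG $D_s$ on $U$ contains the *pentagon*

$$a\to c\to b\to d\to s\leftarrow a .$$

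In addition, order $W\setminus\{s\}$ linearly, and draw arcs from each of its nodes to all later ones and to all five nodes of the pentagon. The nodes outside $V$ are isolated. Let $M$ be the set of statements obeyed by every $D_s$.

**Lemma 6:** A statement obeyed by two of the DAGs $D_s$ belongs to $M$. Moreover, $M$ contains $R$ and contains no $\sigma_v$.

**Proof:** Since d-separation is checked pair by pair, and an isolated node is separated from every other node, it suffices to consider statements $I(x,Z,y)$ with $x,y\in V$.

Suppose that $D_s$ obeys $I(x,Z,y)$. Each $w\in W\setminus\{s\}$ is adjacent to all other nodes of $V$, so $x$ and $y$ lie on the pentagon. The path $x\leftarrow w\to y$ then forces $w\in Z$. Consequently, if two of the DAGs obey the statement, then $W\subseteq Z$.

Now assume $W\subseteq Z$, so that $x,y\in\{a,b,c,d\}$. In any $D_s$, a path from $x$ to $y$ that leaves the pentagon is blocked at its first node outside it. On a path within the pentagon, $s$ can occur only as a head-to-head node, no other node is head-to-head, and $s\in Z$. Thus $D_s$ obeys $I(x,Z,y)$ iff $Z$ separates $x$ from $y$ in the undirected square $a-c-b-d-a$. This condition does not depend on $s$, which proves the first assertion.

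Both statements of $R$ satisfy the condition, while $\sigma_a,\sigma_b,\sigma_c,\sigma_d$ do not. For $v\in W$ the middle argument of $\sigma_v$ does not contain $W$, so $\sigma_v\notin M$. □

**Theorem 7:** No set of axioms with a bounded number of disjuncts per instance is complete for d-separation in DAGs. In particular, no finite set of disjunctive axioms is complete.

**Proof:** Suppose that a complete set has at most $m$ disjuncts per instance. By Lemma 5 the disjunction of the $\sigma_v$ is derivable from $R$. Choose $U$ to contain every node in the derivation.

Consider an instance over $U$ whose antecedents lie in $M$. By soundness, each of the $m+1$ DAGs $D_s$ obeys one of its disjuncts. Two of them obey the same disjunct, which lies in $M$ by Lemma 6. Starting from $R\subseteq M$, we can therefore choose at every step a case that stays in $M$. In the case so reached no $\sigma_v$ is obtained, a contradiction. □

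**Remark:** An axiom is *functional-restricted* if the arguments of its disjuncts are Boolean combinations of the arguments of its antecedents. At most $2^{2^{3k}}$ sets are Boolean combinations of $3k$ given sets. For such axioms, a bound on the arity therefore bounds the number of distinct disjuncts. So Theorem 7 includes [Geiger 1988, Theorem 8], that no set of functional-restricted axioms of bounded arity is complete for DAGs.

## 6. CONCLUSIONS

The following have been proved:

1) DAGs have no weakly complete set of Horn axioms of bounded arity. This is Geiger's theorem, obtained with chains as the only counterexamples.
2) The same holds for undirected graphs, by the same proof.
3) DAGs have no finite complete set of disjunctive axioms, even when unmentioned nodes are allowed.

Two questions are not answered here:

1) Whether DAGs have a finite *weakly* complete set of disjunctive axioms. This is Geiger's second open problem.
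2) Whether DAGs have an infinite complete set of axioms with bounded arity and unboundedly many disjuncts. Geiger words his conjecture both for "finite" and for "bounded" sets. If the latter limits only the arity, Theorem 7 does not cover it.
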